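# The cost of stop feedback for nonequiprobable messages over binary erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error transmission over a binary erasure channel (BEC) with variable-length stop-feedback (VLSF) codes. The redundancy of a code is the average number of unerased symbols received minus the entropy of the message. It can be kept below one bit with full feedback, and at most two bits with stop feedback if the messages are equiprobable. We show that, for nonequiprobable messages, the redundancy of stop feedback is unbounded. For a known erasure probability in $(0,1)$ and $n$ letters of any finite-alphabet memoryless source that is not uniform on its support, the minimum redundancy is $\Omega(\sqrt{\log n})$ and $O(\log n)$; we do not close this gap. We then let one code, with unrestricted common randomness, serve a set of erasure probabilities in $(0,1)$, and take the worst message distribution with entropy at most $H$. The redundancy is $\Theta(\log H)$ if the set has at least two points and is bounded away from one. It is $(2+o(1))\sqrt H$ if the set is an interval $(\delta_0,1)$. The converse bounds rely on a sequential coupling of channel outputs and hold for arbitrary nonlinear codes.

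## I. Introduction

Feedback improves the performance of memoryless channels when the blocklength may depend on the noise [1]. Polyanskiy *et al.* [2] showed that much of this gain is obtained with VLSF codes, in which the receiver sends back only a signal to stop. It is then natural to ask how much these codes lose with respect to variable-length codes with full feedback (VLF).

Devassy *et al.* [3] studied this question for the BEC with equiprobable messages. They proved that an optimal zero-error VLF code maps the message to a Huffman codeword and repeats each bit until it gets through. They also gave VLSF codes that need at most two unerased symbols more than the entropy, and asked whether the remaining gap is fundamental. Yang and Wesel [4] improved the VLSF achievability bound through systematic transmission. A converse bound for packetized stop feedback was proposed in [5]; for one-symbol packets it exceeds the entropy by less than one bit. Yavas [6] recently found the exact VLF limit of the BEC at every error probability. All these results concern equiprobable messages.

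The Huffman scheme, however, works for every message distribution, and it does not require knowledge of the erasure probability. Kostina *et al.* [7] showed that stop feedback also handles arbitrary distributions with bounded redundancy, provided that a fixed positive error probability is allowed. They obtained the same conclusion at zero error when a noiseless termination signal is available. To our knowledge, no converse bound specific to stop feedback is available for nonequiprobable messages at zero error without such a signal.

In this paper, we ask how closely stop feedback can approach the Huffman scheme in this setting. The difficulty is that a likely message must be distinguished, after few symbols, from a much larger number of unlikely ones. The code must therefore protect the length of the message better than its content. Borade *et al.* [8] found a related effect at the scale of error exponents: a special bit can have a positive exponent at capacity with feedback, but not without it.

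Our contributions are the following.

- For a known erasure probability, we prove that the redundancy of every nonuniform finite-alphabet memoryless source grows at least as $\sqrt{\log n}$ and at most as $\log n$. Hence, the gap between VLSF and VLF codes is fundamental and unbounded for these sources. We do not address the size of the bounded gap for equiprobable messages.
- If a code must serve at least two erasure probabilities, all bounded away from one, the worst-case redundancy at entropy $H$ is $\Theta(\log H)$.
- If a code must serve all erasure probabilities in an interval $(\delta_0,1)$, as the schemes in [3] do, the worst-case redundancy is $(2+o(1))\sqrt H$.

Common randomness is unrestricted throughout.

*Notation.* Logarithms are in base 2, $x_+=\max\{x,0\}$, and $[m]=\{1,\dots,m\}$. We write $h(\cdot)$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary relative entropy. The restriction of a word $x$ to a set $S$ of positions is $x_S$. The random set $B_a\subseteq[m]$ contains each position independently with probability $a$, and $T_s=T_{m,s}$ is a uniformly random $s$-element subset of $[m]$. These sets are always independent of the words they are applied to. We use $K$ for a constant that may change from line to line. It never depends on the code or on the asymptotic parameter.

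## II. Definition

We consider a BEC with erasure probability $\delta\in(0,1)$ and capacity $C=1-\delta$. The message $W$ has distribution $P$ on a finite set, with $P(w)>0$ for all $w$. We let $\imath(w)=\log(1/P(w))$ and $H(P)=\mathbb E[\imath(W)]$.

**Definition 1.** A zero-error VLSF code consists of:

1. A random variable $U$, independent of the message and of the erasures, known to both terminals.
2. A codeword $x(w)\in\{0,1\}^\infty$ for each message $w$, which may depend on $U$.
3. The stopping time $\tau$, equal to the first time at which exactly one message has a codeword compatible with the unerased outputs.

No zero-error decoder can stop before $\tau$, so item 3 entails no loss of generality. A code is *deterministic* if $U$ is constant.

Let $N_t$ be the number of unerased symbols up to time $t$, and let $N=N_\tau$. By Wald's identity, $\mathbb E[N]=C\,\mathbb E[\tau]$. The *redundancy* of the code is

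$$\rho(\delta)=(1-\delta)\,\mathbb E[\tau]-H(P).$$

For a set $\mathcal D\subseteq(0,1)$ of erasure probabilities, we define

$$\rho^*(P,\mathcal D)=\inf_{\text{codes}}\ \sup_{\delta\in\mathcal D}\rho(\delta),\qquad \bar\rho(H,\mathcal D)=\sup_{P:\,H(P)\le H}\rho^*(P,\mathcal D).$$

When $\mathcal D$ is a single point, deterministic codes give the same infimum.

## III. Existing Results for BEC

We recall three situations in which the redundancy is bounded. The first result is stated in [3] for equiprobable messages, but its proof applies to every $P$.

**Theorem 1** ([3, Thm. 3]). *With full feedback, Huffman coding followed by repetition has zero error and satisfies $(1-\delta)\mathbb E[\tau]<H(P)+1$ for every $\delta$.*

**Theorem 2** ([3, Thm. 7]). *For $M$ equiprobable messages, a VLSF codebook of independent fair bits satisfies, for every $\delta$,*

$$(1-\delta)\mathbb E[\tau]=\sum_{s\ge0}\Big(1-(1-2^{-s})^{M-1}\Big)\le\log M+2 .$$

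**Theorem 3** ([7, Thm. 2]). *For every $P$, $\delta$, and $\epsilon\in(0,1)$, there is a stop-feedback code with error probability at most $\epsilon$ and $(1-\delta)\mathbb E[\tau]\le H(P)+\log(1/\epsilon)+1$.*

## IV. Novel Bounds for a Known Erasure Probability

We begin with achievability. It is suggested in [7, Remark 1] that the length of the compressed message be sent, with small error probability, in $O(\log H)$ symbols. To obtain zero error, we send information about the length at geometrically spaced times throughout the transmission.

**Theorem 4.** *For every $\delta_0\in(0,1)$ there is a constant $K$ such that, for every $P$,*

$$\rho^*(P,(0,\delta_0])\le K\log(H(P)+2).$$

*Proof:* See Appendix A. ∎

As in [3], our converse bounds compare the BEC with the auxiliary channel whose output has the capacity-achieving distribution. We make this comparison separately for different groups of messages. For a random binary word $X$ and an output $y$ with a finite set $S$ of unerased positions, the likelihood ratio and its logarithm are

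$$f_X(y)=2^{|S|}\,\mathbb P[X_S=y_S],\qquad L_X(S)=\log f_X(X_S).$$

Thus $\mathbb E[L_X(S)]=|S|-H(X_S)$ measures how far $X_S$ is from a string of fair bits.

Given two random words $X,X'\in\{0,1\}^m$ and a random set $S$, let

$$e(S)=\mathbb P\big[X_S=x'_S\text{ for some }x'\text{ in the support of }X'\big].$$

The next lemma shows that two groups of codewords whose outputs both resemble fair bits cannot be reliably separated.

**Lemma 5.** *Let $0\le a\le a'\le1$ with $a'>0$, and set $D=\mathbb E[L_X(B_a)]$ and $D'=\mathbb E[L_{X'}(B_{a'})]$.*

*(i) If $c=(a+a')/2<1$, then $e(B_c)\ge 2^{-4(D+D')/(1-c)}$.*

*(ii) If $0<\theta<1/2$ and $0<c\le\theta a'$, then $e(B_c)\ge(1-c)^{D'/(a'(1-h(\theta)))}$.*

*Proof:* See Appendix B. ∎

The proof uses Marton's symbol-by-symbol coupling [9]; see [10] for other uses of transportation arguments on the outputs of codes. We erase the positions at which the coupled words disagree, and show that the resulting erasure pattern is a plausible one. For $a=0$ and $a'=1$, part (i) also follows, with a better constant, from Pajor's form of the Sauer–Shelah lemma [11].

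Lemma 5 fails under full feedback. The transmitter could repeat a bit identifying the group until it is received, and then send fair bits. This gives $D,D'\le1$ and a probability of confusion that vanishes as $m\to\infty$.

Full feedback would also allow the transmitter to bring the log-likelihood ratio to a prescribed integer and keep it there. Our second lemma rules this out for stop feedback.

**Lemma 6.** *For every $C\in(0,1)$ there are $\pi_0\in(0,0.1]$ and $b_0$ such that, for all $b\ge b_0$, all $m$, and all random words $X\in\{0,1\}^m$,*

$$\mathbb P\big[L_X(B_C)\le b+\sqrt b\,\big]\ge0.9\quad\Longrightarrow\quad \mathbb P\big[L_X(B_C)\le b-\sqrt b\,\big]\ge\pi_0 .$$

*Proof:* See Appendix C. ∎

To combine the lemmas, we form $2^b$ groups of messages according to $\imath(w)$, with $b$ proportional to $\log n$. If the redundancy is much smaller than $\sqrt b$, Lemma 6 implies that the group is often still uncertain shortly before decoding should occur. Lemma 5 then shows that this uncertainty causes a long delay too often.

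**Theorem 7.** *Let $\delta\in(0,1)$, and let $P_0$ be a distribution on a finite alphabet that is not uniform on its support. There is $\kappa>0$ such that, for all sufficiently large $n$, the product distribution $P_0^n$ satisfies*

$$\rho^*(P_0^n,\{\delta\})\ge\kappa\sqrt{\log n}.$$

*Proof:* See Appendix E. ∎

Theorems 2 and 7 give the following dichotomy.

**Corollary 8.** *For $\delta\in(0,1)$ and $P_0$ on a finite alphabet, $\rho^*(P_0^n,\{\delta\})$ is bounded in $n$ if and only if $P_0$ is uniform on its support.*

We do not know the exact order between $\sqrt{\log n}$ and $\log n$.

## V. Novel Bounds for an Unknown Erasure Probability

Suppose now that the code must work at two erasure probabilities. The codewords of long messages must then resemble fair bits on the better channel. This lets us apply Lemma 5 directly on the worse one.

**Theorem 9.** *Let $0<\delta'<\delta<1$ and $\Gamma=\lceil(1-\delta')/(1-\delta)\rceil+1$. Let $P_k$ spread probability $1/2$ uniformly over $2^k$ messages, and probability $1/2$ uniformly over $2^{\Gamma k}$ other messages. There is $\kappa>0$ such that, for all sufficiently large $k$,*

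$$\rho^*(P_k,\{\delta',\delta\})\ge\kappa\log k .$$

*Proof:* See Appendix F. ∎

Here the message is a file of either $k$ or $\Gamma k$ bits. Indicating its length costs one unerased symbol with full feedback, but order $\log k$ with stop feedback. Since $H(P_k)=1+(1+\Gamma)k/2$, Theorems 4 and 9 match.

**Corollary 10.** *If $\mathcal D\subseteq(0,1)$ has at least two points and $\sup\mathcal D<1$, then $\bar\rho(H,\mathcal D)=\Theta(\log H)$ as $H\to\infty$.*

When $\delta$ can approach one, geometrically spaced symbols no longer suffice, because they may all be erased. Suppose instead that a fraction $\alpha$ of the symbols indicates whether the message is short or long. Long messages then lose about $\alpha H$ symbols on average, and short ones wait about $1/\alpha$ symbols. The best choice of $\alpha$ turns out to be optimal among all codes, including the leading constant.

**Theorem 11.** *For every $\delta_0\in[0,1)$,*

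$$\bar\rho(H,(\delta_0,1))=(2+o(1))\sqrt H,\qquad H\to\infty .$$

*Proof:* See Appendix G. ∎

By Theorem 1, the corresponding quantity for full feedback is at most one.

## Appendix A: Proof of Theorem 4

Assume that there are at least two messages, and call $\ell(w)=\lceil\imath(w)\rceil\ge1$ the length of $w$. At most $2^\ell$ messages have length $\ell$.

Choose $\lambda$ such that $((1+\delta_0)/2)^{\lambda/2}\le2^{-4}$, and let $\mathcal F=\{\lceil2^{j/\lambda}\rceil:j\ge1\}$. At most $\lambda\log t$ elements of $\mathcal F$ lie in $[t]$. For large $t$, at least $(\lambda/2)\log t-1$ of them lie in $(\sqrt t,t]$.

At each time $i\in\mathcal F$, we assign an independent fair bit to each value of $\min\{\ell(w),i^2\}$. At every other time, we assign an independent fair bit to each message.

Condition on a message of length $\ell$. Let $\tau_1$ be the time at which all messages of other lengths are ruled out. For $t\ge\ell$, each time in $\mathcal F\cap(\sqrt t,t]$ rules out a given other length independently with probability $C/2$. The symbols at times in $\mathcal F\cap[t]$ depend only on $\min\{\ell(w),t^2\}$. Hence, for large $t\ge\ell$,

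$$\mathbb P[\tau_1>t]\le t^2(1-C/2)^{(\lambda/2)\log t-1}\le2t^{-2}.$$

Therefore $\mathbb E[(\tau_1-\ell)_+]\le K$.

Let $\tau_2\ge\ell$ be the first time at which at least $\ell$ symbols outside $\mathcal F$ have been received and these rule out all other messages of length $\ell$. The mean number of such received symbols is at most $\ell+\sum_{s\ge\ell}2^{\ell-s}=\ell+2$. So the number $\nu$ of times outside $\mathcal F$ up to $\tau_2$ has mean at most $(\ell+2)/C$.

From $\tau_2\le\nu+\lambda\log\tau_2$ we get $\tau_2\le2\nu+K$, and then $\tau_2\le\nu+K\log(\nu+2)$. Finally, $\tau\le\tau_2+(\tau_1-\ell)_+$. The theorem follows from Jensen's inequality, $\mathbb E[\ell(W)]\le H(P)+1$, and $C\ge1-\delta_0$.

## Appendix B: Proof of Lemma 5

Let $Y$ be the output of a BEC of capacity $a$ with input $X$. Let $p_i$ be the conditional distribution of $X_i$ given $Y_1^{i-1}$, and let $\beta_i=|2p_i(1)-1|$. We shall construct a word $Y'$ distributed as the output of a BEC of capacity $a'$ with input $X'$. Let $p_i'$ and $\beta_i'$ be the corresponding quantities for $X'$, evaluated at $Y'_1,\dots,Y'_{i-1}$.

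At time $i$, we use fresh randomness as follows.

1. If $Y_i=v\in\{0,1\}$, set $\tilde Y_i=v$ with probability $\min\{1,1/(2p_i(v))\}$, and $\tilde Y_i=1-v$ otherwise. If $Y_i$ is an erasure, let $\tilde Y_i$ be a fair bit with probability $(a'-a)/(1-a)$, and an erasure otherwise.
2. If $\tilde Y_i=v\in\{0,1\}$, set $Y_i'=v$ with probability $\min\{1,2p_i'(v)\}$, and $Y_i'=1-v$ otherwise. If $\tilde Y_i$ is an erasure, so is $Y_i'$.

These steps use $X$ only through $Y$. Hence, given the past of $(Y,\tilde Y,Y')$, the bit $X_i$ still has distribution $p_i$. Under the same conditioning, $\tilde Y_i$ equals each $v\in\{0,1\}$ with probability $a'/2$, and $Y_i'$ equals $v$ with probability $a'p_i'(v)$.

Thus $Y'$ has the required distribution. In particular, it is compatible with a word in the support of $X'$. By the chain rule,

$$D=a\sum_i\mathbb E[1-h(p_i(1))],\qquad D'=a'\sum_i\mathbb E[1-h(p'_i(1))].\tag{1}$$

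Let $q_i$ be the probability that $Y_i'=X_i$, given $X$ and the past. When $Y_i'=X_i$, we put $i$ in a set $S$ with probability $\min\{1,c/q_i\}$. Then $X_S$ always agrees with a word in the support of $X'$.

Given $X$ and the past, $i\in S$ has probability $\min\{q_i,c\}$. Data processing, followed by the chain rule and convexity of relative entropy, gives

$$\log\frac1{e(B_c)}\le D(P_{X,S}\|P_X\times P_{B_c})\le\sum_i\mathbb E\big[d(\min\{q_i,c\}\,\|\,c)\big].\tag{2}$$

*Part (i).* The two steps flip a bit with probabilities at most $\beta_i$ and $\beta_i'$. Therefore

$$q_i\ge\Big(a(1-\beta_i)+\frac{a'-a}2\Big)(1-\beta_i')\ge c-a\beta_i-c\beta_i'.$$

Since $a\le c\le a'$, the Cauchy–Schwarz inequality gives $(a\beta_i+c\beta_i')^2\le2c(a\beta_i^2+a'\beta_i'^2)$. Using $d(q\|c)\le(q-c)^2\log e/(c(1-c))$, we bound the $i$th term of (2) by

$$\frac{2\log e}{1-c}\,\mathbb E[a\beta_i^2+a'\beta_i'^2].$$

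Pinsker's inequality states that $\beta_i^2\log e\le2(1-h(p_i(1)))$, and likewise for $\beta_i'$. By (1), the sum in (2) is at most $4(D+D')/(1-c)$.

*Part (ii).* We run the construction with $a=0$, so that $q_i=a'p_i'(X_i)$. The relative entropy in the $i$th term of (2) is at most $\log(1/(1-c))$. It vanishes unless $p_i'(X_i)<\theta$, in which case $1-h(p_i'(1))>1-h(\theta)$. By (1), the expected number of such $i$ is at most $D'/(a'(1-h(\theta)))$.

## Appendix C: Proof of Lemma 6

All constants here depend only on $C$, and $o(1)$ refers to $b\to\infty$. Define $Y$, $p_i$, and $\beta_i$ as in Appendix B with $a=C$. Write $L=L_X(B_C)=\sum_i l_i$, where $l_i=\log(2p_i(Y_i))$ if $Y_i$ is unerased and $l_i=0$ otherwise. Given the past, $l_i$ has mean $C(1-h(p_i(1)))\le\beta_i^2$ and second moment at most $K\beta_i^2$.

We may assume that $\mathbb P[L\le b-\sqrt b]\le0.1$, since otherwise there is nothing to prove.

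Call $i$ *active* if $\sum_{j<i}\beta_j^2<b/2$. Let $V$ be the sum of $\beta_i^2$ over the active positions, so that $V\le b/2+1$. If $V<b/2$, all positions are active. In that case, $L$ is at most $b/2$ plus the sum of the centered $l_i$ over the active positions. This sum is a martingale with variance $O(b)$. By Chebyshev's inequality, $\mathbb P[V<b/2,\ L>b-\sqrt b]=o(1)$. Hence

$$\mathbb P\big[L\le b+\sqrt b,\ V\ge b/2\big]\ge0.8-o(1).\tag{3}$$

Set $\theta=12/(C\sqrt b)$. We obtain a word $Z$ from $Y$ as follows. At each active position where $Y_i$ equals the more likely bit under $p_i$, we erase it with probability $\theta\beta_i$.

Let $\mu_i$ and $\nu_i$ be the distributions of $Y_i$ and $Z_i$ given the past of $(Y,Z)$. Let $Q$ assign probability $C/2$ to each bit and $\delta$ to the erasure, and define

$$\Lambda=\sum_i\log\frac{\nu_i(Z_i)}{Q(Z_i)}.$$

Then $\Lambda-L=\sum_i g_i$, where

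$$g_i=\log\frac{\nu_i(Z_i)}{\mu_i(Z_i)}-\mathbb 1\{Z_i\ne Y_i\}\log(1+\beta_i).$$

At inactive positions, $g_i=0$. At an active position, $|\nu_i/\mu_i-1|\le K\theta\beta_i$. So the first term has absolute value at most $K\theta\beta_i$, and conditional mean $D(\nu_i\|\mu_i)\le K\theta^2\beta_i^2$. The subtracted term has conditional mean at least $C\theta\beta_i^2/2$, and conditional second moment at most $K\theta\beta_i^2$.

It follows that $\Lambda-L$ is at most $-C\theta V/2+O(1)$ plus a martingale with variance $O(\sqrt b)$. If $V\ge b/2$, then $C\theta V/2\ge3\sqrt b$. By (3) and Chebyshev's inequality,

$$\mathbb P\big[\Lambda\le b-1.5\sqrt b\,\big]\ge0.8-o(1).$$

The probability of a pair $(y,z)$ is the product over $i$ of $\nu_i(z_i)$ and the conditional probability of $y_i$ given $z_i$ and the past. Multiplication by $2^{-\Lambda}$ replaces each $\nu_i(z_i)$ by $Q(z_i)$. Summing over $y$ first, we obtain

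$$\mathbb E\big[f_X(Z)2^{-\Lambda}\big]\le\sum_zQ^m(z)f_X(z)=1 .$$

By Markov's inequality, $\log f_X(Z)\le\Lambda+0.5\sqrt b$ with probability $1-o(1)$. Thus, for large $b$,

$$\mathbb P\big[\log f_X(Z)\le b-\sqrt b\,\big]\ge1/2.\tag{4}$$

Given $X$ and the past, position $i$ of $Z$ is unerased with probability $C$, or possibly $C(1-\theta\beta_i)$ if it is active. As in (2),

$$D(P_Z\|P_Y)\le D(P_{X,Z}\|P_{X,Y})\le K\theta^2\,\mathbb E[V]\le K_1$$

for a constant $K_1$. We apply data processing to the event in (4), together with $d(q\|q')\ge q\log(1/q')-1$. This gives $\mathbb P[L\le b-\sqrt b]\ge2^{-2(K_1+1)}$, which proves the lemma.

## Appendix D: Auxiliary Results

We first record some elementary properties of $L_X$. For $S\subseteq S'$, summing over the possible values of $X_{S'\setminus S}$ gives $\mathbb E[2^{L_X(S)-L_X(S')}\mid X_S]\le1$.

Let $L_t$ be the value of $L_X$ on the positions received by time $t$. Then $2^{-L_t}$ is a nonnegative supermartingale starting at one. For almost surely finite stopping times $\sigma\le\sigma'$, optional stopping, $x_+\le2^x$, and Jensen's inequality give

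$$\mathbb E\big[2^{L_\sigma-L_{\sigma'}}\big]\le1,\qquad\mathbb E[(L_\sigma-L_{\sigma'})_+]\le1,\qquad\mathbb E[L_\sigma-L_{\sigma'}]\le0.\tag{5}$$

Furthermore, $\mathbb E[L_X(S)]$ and $\mathbb E[(L_X(S)-b)_+]$ are nondecreasing in $S$. Indeed, $f_X$ is a martingale under fair bits, and the functions $x\log x$ and $x(\log x-b)_+$ are convex. Clearly, $e(S)$ is nonincreasing in $S$.

We shall use Lemma 5(i) for sets of fixed size.

**Lemma 12.** *Let $\eta>0$. Let $u,s,s',s''$ be positive integers with $u\le s<s'\le(1-\eta)m$ and $s''\le(s+s')/2-2u$. With $\xi=\exp(-u^2/(2s'))$,*

$$e(T_{s''})\ge2^{-(4/\eta)\left(\mathbb E[L_X(T_s)]+\mathbb E[L_{X'}(T_{s'})]+2m\xi\right)}-\xi .$$

*Proof:* Take $a=(s-u)/m$, $a'=(s'-u)/m$, and $c=(a+a')/2$. By the Chernoff bounds, each of the events $|B_a|>s$, $|B_{a'}|>s'$, and $|B_c|<s''$ has probability at most $\xi$. Monotonicity and $L_X\le m$ give $D\le\mathbb E[L_X(T_s)]+m\xi$, and similarly for $D'$. Monotonicity also gives $e(B_c)\le e(T_{s''})+\xi$. Now apply Lemma 5(i). ∎

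Next, consider a deterministic code with $\rho(\delta)<\infty$, and let $G=N-\imath(W)$. For $X=x(W)$ we have $L_\tau=G$. Since $\mathbb E[G]=\rho(\delta)$, (5) yields

$$\rho(\delta)\ge0,\qquad\mathbb E[G_+]\le\rho(\delta)+1.\tag{6}$$

We say that $W$ is *ambiguous on* $S$ if the codeword of another message agrees with $x(W)$ on $S$.

**Lemma 13.** *Fix $\delta\in(0,1)$ and $A_0\ge1$. There is $K$ such that the following holds for all sufficiently large $s$ and every code as above. Let $\mathcal T$ be a set of at least $\sqrt s/A_0$ integers $t$, each satisfying $|Ct-s|\le A_0\sqrt s$. Let $\mathcal A$ be a nonempty set of messages, let $X$ be $x(W)$ conditioned on $W\in\mathcal A$, and let $g=\mathbb E[G_+\mid W\in\mathcal A]$.*

*(a) If $s\le\imath(w)$ for all $w\in\mathcal A$, then*

$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\big[(L_X(T_{t,s})+\log P(\mathcal A))_+\big]\le K(g+1).$$

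*(b) If $\Delta>0$ and $s\ge\imath(w)+\Delta$ for all $w\in\mathcal A$, then*

$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb P[W\text{ is ambiguous on }T_{t,s}\mid W\in\mathcal A]\le Kg/\Delta .$$

*Proof:* Let $S_s$ be the set of the first $s$ unerased positions. Given $N_t=s$, it is distributed as $T_{t,s}$. The number of times $t$ with $N_t=s$ has mean $1/C$ and is independent of $S_s$. Hence, for every nonnegative function $\varphi$ of a set,

$$\sum_t\mathbb P[N_t=s]\,\mathbb E[\varphi(T_{t,s})]=\mathbb E[\varphi(S_s)]/C .$$

By the de Moivre–Laplace local limit theorem, $\mathbb P[N_t=s]\ge1/(K\sqrt s)$ for $t\in\mathcal T$. It therefore suffices to prove both bounds for $S_s$.

For (a), let $\Phi=L_X(S_s)+\log P(\mathcal A)$. If $s\ge N$, then $\Phi=s-\imath(W)\le0$. If $s<N$, then $\Phi=G+L_X(S_s)-L_X(S_N)$. So $\mathbb E[\Phi_+]\le g+1$ by (5).

For (b), ambiguity on $S_s$ implies $G>\Delta$, and Markov's inequality applies. ∎

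## Appendix E: Proof of Theorem 7

By conditioning on $U$, it suffices to consider a deterministic code with $\rho=\rho(\delta)<\infty$. All statements below are for sufficiently large $n$, with a threshold that does not depend on the code.

*The groups.* Take $\pi_0$ from Lemma 6 and set

$$k=\lceil nH(P_0)\rceil,\qquad b=\Big\lfloor\frac{\pi_0}{4096}\log k\Big\rfloor,\qquad\Delta=\lceil2^{-b}\sqrt k\,\rceil\ge k^{3/8}.$$

For $j\in[2^b]$, let $k_j=k+8j\Delta$ and $\mathcal A_j=\{w:k_j\le\imath(w)<k_j+\Delta\}$. Note that $k_j+2\Delta\le k+10\sqrt k$.

The variable $\imath(W)$ is a sum of $n$ bounded i.i.d. terms with positive variance. The Berry–Esseen theorem therefore gives $2^{-b}/K\le P(\mathcal A_j)\le K2^{-b}$ for all $j$. By (6), the average over $j$ of $\mathbb E[G_+\mid W\in\mathcal A_j]$ is at most $K(\rho+1)$.

From now on, $J$ is uniform on $[2^b]$ and $W$ is drawn from $P(\cdot\mid\mathcal A_J)$. We write $f_j$ and $L_j$ for $f_X$ and $L_X$ when $X$ is $x(W)$ given $J=j$.

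Let $A=\sqrt{8/\pi_0}$ and $\mathcal T=\{t:A\sqrt k\le k-Ct\le(A+1)\sqrt k\}$. We apply Lemma 13(a) with $s=k_j$, and Lemma 13(b) with $s=k_j+2\Delta$. Averaging over $j$, we find one $t\in\mathcal T$ for which

$$\mathbb E\big[(L_J(T_{t,k_J})-b)_+\big]+\Delta\,\mathbb P\big[W\text{ is ambiguous on }T_{t,k_J+2\Delta}\big]\le r,\tag{7}$$

where $r=K_0(\rho+1)$ for a constant $K_0$. We shall show that $r\le\sqrt b/100$ leads to a contradiction, which proves the theorem.

*The group is uncertain at time $t$.* Let $Y$ be the channel output up to time $t$, let $B$ be its set of unerased positions, and let $L=\log f_J(Y)$. Define

$$\mathcal E=\{k-(2A+1)\sqrt k\le|B|\le k\}.$$

By Chebyshev's inequality, $\mathbb P[\mathcal E^c]\le A^{-2}=\pi_0/8\le1/80$. By monotonicity and (7), $\mathbb E[(L-b)_+\mathbb 1_{\mathcal E}]\le r$. Hence $\mathbb P[L>b+\sqrt b]\le1/100+1/80<1/20$. The hypothesis of Lemma 6 thus holds for at least half of the groups, and

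$$\mathbb P[L\le b-\sqrt b\,]\ge\pi_0/2 .$$

Draw $J'$ from the posterior distribution of $J$ given $Y$, conditionally independently of $(J,W)$. Given $(J,Y)$, the event $J'=J$ has probability $2^L/\sum_jf_j(Y)$. Since $Y$ has distribution $2^{-b}\sum_jf_j(y)\,Q^t(y)$, with $Q$ as in Appendix C, we have $\mathbb E[1/\sum_jf_j(Y)]\le2^{-b}$. Therefore

$$\mathbb P[J'=J,\ L\le b-\sqrt b\,]\le2^{-\sqrt b}.$$

It follows that $\mathbb P[J'\ne J,\ \mathcal E]\ge\pi_0/4$. As $J$ and $J'$ are exchangeable given $Y$,

$$\mathbb P[J<J',\ \mathcal E]\ge\pi_0/8.\tag{8}$$

*The uncertainty persists.* Consider an output $y$ in $\mathcal E$ with $s_0$ unerased symbols, and a group $j$ with $f_j(y)>0$. Let $X^{j,y}$ be the restriction of $x(W)$ to the $m=t-s_0$ erased positions, conditioned on $J=j$ and $Y=y$. Define

$$D(j,y)=\mathbb E\big[L_{X^{j,y}}(T_{m,k_j-s_0})\big]\ge0 .$$

Adding $k_j-s_0$ random erased positions to $B$ produces a uniformly random $k_j$-element subset of $[t]$. Log-likelihood ratios add over the two stages. By (7), and since $\mathbb E[(-L)_+]\le1$ by (5),

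$$\mathbb E[D(J,Y)\mathbb 1_{\mathcal E}]=\mathbb P[\mathcal E]\,\mathbb E[L_J(T_{t,k_J})]-\mathbb E[L\mathbb 1_{\mathcal E}]\le b+r+1\le2b .$$

The same bound holds with $J'$ in place of $J$. By (8) and Markov's inequality, the event

$$\mathcal E\cap\{J<J'\}\cap\{D(J,Y)+D(J',Y)\le64b/\pi_0\}$$

has probability at least $\pi_0/16$.

On this event, we apply Lemma 12 to $X^{J,Y}$ and $X^{J',Y}$ with

$$s=k_J-s_0,\qquad s'=k_{J'}-s_0,\qquad s''=s+2\Delta,\qquad u=\Delta,\qquad\eta=1/2 .$$

Its hypotheses hold because $s\ge8\Delta$, $s'\ge s+8\Delta$, $s'=O(\sqrt k)$, and $m=\Theta(k)$. Moreover, $\xi=\exp(-\Omega(k^{1/4}))$. So, after $s''$ further random positions are revealed, a message in $\mathcal A_{J'}$ remains compatible with conditional probability at least

$$2^{-8(64b/\pi_0+1)}-\xi\ge2^{-9}k^{-1/8}.$$

The enlarged set is a uniformly random $(k_J+2\Delta)$-element subset of $[t]$, independent of $W$ given $J$. The probability in (7) is therefore at least $2^{-13}\pi_0k^{-1/8}$. Since $\Delta\ge k^{3/8}$, we obtain $r\ge2^{-13}\pi_0k^{1/4}$. This contradicts $r\le\sqrt b/100$.

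## Appendix F: Proof of Theorem 9

Let $C'=1-\delta'>C$. It suffices to prove that $\rho=\rho(\delta)+\rho(\delta')$ is $\Omega(\log k)$ for every deterministic code, since this bound can then be averaged over $U$. We may assume that $\rho<\infty$.

Let $X$ and $X'$ be $x(W)$ conditioned on the smaller and the larger group, respectively. Set

$$\mathcal T=\{t:k\le Ct\le k+\sqrt k\},\quad s=k,\quad s'=\lceil C'k/C\rceil\le\Gamma k,\quad s''=k+1+\lceil\sqrt k\rceil .$$

We use Lemma 13 three times:

- part (a) for $X$ and $s$, at erasure probability $\delta$;
- part (a) for $X'$ and $s'$, at erasure probability $\delta'$;
- part (b) for $X$ and $s''$, at erasure probability $\delta$, with $\Delta=\sqrt k$.

Together with (6), this yields one $t\in\mathcal T$ such that

$$\mathbb E[L_X(T_{t,s})]+\mathbb E[L_{X'}(T_{t,s'})]+\sqrt k\,e(T_{t,s''})\le K(\rho+1).$$

For large $k$, Lemma 12 applies with $m=t$, $u=\lceil k^{2/3}\rceil$, and $\eta=\delta'/2$. It gives

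$$\frac{K(\rho+1)}{\sqrt k}\ge2^{-K(\rho+1)}-\exp(-\Omega(k^{1/3})),$$

which forces $\rho=\Omega(\log k)$.

## Appendix G: Proof of Theorem 11

### Achievability

We generate the columns of the codebook independently from one distribution. The received columns are then i.i.d. as well. Hence $\mathbb E[N]$ does not depend on $\delta$ (cf. [3, Lemma 10]), and we may analyze the code without erasures. Let $\ell(w)=\lceil\imath(w)\rceil$.

We first describe an ensemble with a parameter $\gamma\in(0,1/2]$. With probability $1-\gamma$, a column assigns an independent fair bit to each message. With probability $\gamma/(i(i+1))$, for each $i\ge1$, it has *level* $i$ and assigns an independent fair bit to each value of $\min\{\ell(w),2^i\}$.

Consider a message of length $\ell$, and let $i=\lfloor\log\ell\rfloor+1$. The number of level-$i$ columns needed to rule out all other lengths exceeds $s$ with probability at most $2^{i-s}$. The waiting times between these columns are independent and geometric, with mean $i(i+1)/\gamma$. So the time $\tau_1$ needed to rule out all other lengths satisfies $\mathbb E[\tau_1^2]\le Ki^6/\gamma^2$.

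We treat messages of equal length as in Appendix A, and use $(\tau_1-\ell)_+\le\min\{\tau_1,\tau_1^2/\ell\}$. The mean decoding time is then at most

$$\frac{\ell+2}{1-\gamma}+K\min\Big\{\frac{i^3}{\gamma},\frac{i^6}{\gamma^2\ell}\Big\}.\tag{9}$$

Call a message *short* if $\ell(w)\le H^{3/4}$, and *long* otherwise. We use the ensemble with $\gamma=H^{-3/8}$ for the short messages, and with $\gamma=H^{-9/16}$ for the long ones. In both cases, (9) is at most $(1+2H^{-9/16})\ell+O(H^{3/8}\log^6H)$. Its average over the message is at most $H(P)+O(H^{7/16})$.

In the final code, each column is, with probability $\alpha=H^{-1/2}$, the indicator of the long messages. Otherwise, it is drawn from the two ensembles above. Decoding is complete once one indicator has arrived and the message is identified within its group. Therefore

$$\mathbb E[N]\le\frac1\alpha+\frac{H(P)+O(H^{7/16})}{1-\alpha}\le H(P)+2\sqrt H+O(H^{7/16}).$$

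### Converse

Fix $p,\eta,\theta\in(0,1/2)$, and let $g=1-h(\theta)$, $C_0=1-\delta_0$, and $k=\lfloor(H-1)/p\rfloor$. Let $P$ give probability $1-p$ to one message $w_0$, and spread probability $p$ uniformly over a set $\mathcal A$ of $2^k$ messages. Then $H(P)=h(p)+pk\le H$.

Consider a deterministic code, and use the subscript $a$ for a BEC of capacity $a$. Define

$$R(a)=\mathbb E_a[N\mid W\in\mathcal A]-k,\qquad R_0(a)=a\,\mathbb E_a[\tau\mid W=w_0].$$

Both take values in $[0,\infty]$, the first by (5), and

$$\rho(1-a)=pR(a)+(1-p)R_0(a)-h(p).\tag{10}$$

Let $k'=(1-\eta)k$ and $t=t(a)=\lfloor k'/a\rfloor$. Let $X'$ consist of the first $t$ symbols of $x(W)$, conditioned on $W\in\mathcal A$. Suppose first that $R(a)<\infty$. At time $\max\{\tau,t\}$, the log-likelihood ratio of the group $\mathcal A$ equals $\max\{N,N_t\}-k$. By (5), with all expectations conditioned on $W\in\mathcal A$,

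$$\mathbb E[L_{X'}(B_a)]\le R(a)+\mathbb E[(k-N)_+]+\mathbb E[(N_t-k)_+]\le R(a)+1+1/\eta .$$

The last term was bounded using $\mathbb E[N_t]\le(1-\eta)k$ and $\operatorname{Var}N_t\le k$.

Set $\tilde R(a)=R(a)+k^{1/4}$ and $F=\tilde R(a)/(ag)$. For large $k$, we have $\mathbb E[L_{X'}(B_a)]/(ag)\le F-1$. Lemma 5(ii), with $X$ equal to the codeword of $w_0$, gives

$$\mathbb P_c[\tau>t(a)\mid W=w_0]\ge(1-c)^{F-1},\qquad0<c\le\theta a .$$

Hence, for $0<\varepsilon<a<C_0$ and all large $k$,

$$\int_\varepsilon^{C_0}\mathbb P_c[\tau>t(a)\mid W=w_0]\,dc\ge\frac{1-(1-\theta a)^F}{F}-\varepsilon\ge\frac{(1-\eta)ag}{\tilde R(a)}-\varepsilon.\tag{11}$$

Here we used $\theta aF\ge\theta k^{1/4}$. If $R(a)=\infty$, the final bound in (11) holds trivially.

We now write $R_0(c)/c=\int_0^\infty\mathbb P_c[\tau>u\mid W=w_0]\,du$ and substitute $u=k'/a$. Keeping only $a\in(\varepsilon,C_0)$ and applying (11), we get

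$$\int_\varepsilon^{C_0}R_0(c)\frac{dc}c\ge\int_\varepsilon^{C_0}\Big(\frac{(1-\eta)ag}{\tilde R(a)}-\varepsilon\Big)\frac{k'\,da}{a^2}\ge(1-\eta)^2gk\int_\varepsilon^{C_0}\frac{da}{a\tilde R(a)}-k .$$

Combining this with (10) and the arithmetic–geometric mean inequality yields

$$\begin{aligned}\int_\varepsilon^{C_0}\big(\rho(1-a)+1+k^{1/4}\big)\frac{da}a&\ge\int_\varepsilon^{C_0}\Big(p\tilde R(a)+\frac{(1-p)(1-\eta)^2gk}{\tilde R(a)}\Big)\frac{da}a-k\\&\ge2(1-\eta)\sqrt{(1-p)g\,pk}\;\ln\frac{C_0}\varepsilon-k .\end{aligned}$$

This inequality is linear in $\rho$. By averaging over $U$, it also holds for codes with common randomness. Dividing by $\ln(C_0/\varepsilon)$ and letting $\varepsilon\to0$, we obtain

$$\sup_{\delta\in(\delta_0,1)}\rho(\delta)\ge2(1-\eta)\sqrt{(1-p)g\,pk}-1-k^{1/4}.$$

Since $pk\ge H-2$, the converse follows by letting $H\to\infty$ and then $p,\eta,\theta\to0$.
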